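\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{Col}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Batch Truncation Can Erase the Leading Components\\ in Online Distributed PCA: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online distributed PCA averages $m$ local rank-$K$ projectors in each batch, truncates the average to rank $K$, and fuses the batches. Its convergence theorem assumes that the mean local projector is within $\eps=1/4$ of the truth in operator norm. We show that no constant $\eps$ suffices. For suitable bounded i.i.d.\ data, averaging without the truncation is consistent, whereas \emph{every} fusion rule misses a constant fraction of the principal components for exponentially many batches, even if each batch retains $(1+c)K$ eigenpairs. We also determine when this can happen. With $K+Z$ retained eigenpairs, the range is $1/\eps<m<\log(K/(Z+1))/\log(1/\eps)$, and both endpoints are sharp up to factors $1+o(1)$ as $\eps\to0$. In particular, the correct replacement for $1/4$ is $(1+o(1))\log\log K/\log K$. Retaining $2K$ shrunken eigenpairs restores the constant $1/4$.
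\end{abstract}

\section{Introduction}\label{sec:1}

A standard way to distribute principal components analysis (PCA) is to let each node report its top $K$ sample eigenvectors, and to average the corresponding projectors. Fan et al.~\cite{fan} proved that the stochastic error of this method has the full-sample rate, provided that the expected local projector is within $1/4$ of the true one in operator norm. For streaming data, Tarzanagh, Faradonbeh and Michailidis~\cite{tfm} proposed a two-level version, \textsc{Odpca}, in which the average of each batch is truncated to rank $K$ before it reaches a fusion center. Their Theorem~1 states the same rate under the same condition. Its proof, however, also takes the batch to be large enough for its own estimate to have small Frobenius error. This leaves open whether the stated condition suffices, and more generally whether the truncation loses information that further batches cannot restore.

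The known limitations of distributed PCA have a different source. Fan et al.~\cite[Theorem~5]{fan} show that averaging fails when the local estimates are themselves misleading, and Garber et al.~\cite{garber} bound from below the error of particular averaging rules. Later work addresses local bias and weak local signals by debiasing or by further communication~\cite{chen,li,debias}. Price and Xun~\cite{price} prove a space lower bound for mergeable summaries, using data in which no single node can identify the top eigenvector. Closest in spirit is the observation that truncated incremental SVD can fail on adversarial streams~\cite{desai}, which Frequent Directions avoids by shrinking singular values~\cite{fd}. In our setting the data are i.i.d., the nodes estimate every principal direction accurately, and a single intermediate truncation causes the failure. We are not aware of an earlier lower bound of this kind.

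Our main example shows that the theorem of~\cite{tfm} is false as stated, and stays false with any positive constant in place of $1/4$. The lower bound applies to arbitrary fusion rules. It also allows eigenvalues and $Z$ surplus eigenvectors to be retained, where $K+Z$ corresponds to the \emph{projection dimension} in the experiments of~\cite{tfm}. We then prove matching upper bounds, which require no batch to be accurate in Frobenius norm. One consequence is that more nodes can hurt: uniformly over $K$, a batch of $m$ nodes tolerates a local error of only $(1+o(1))/m$.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} describes \textsc{Odpca} and a variant with shrinkage. Section~\ref{sec:4} constructs the example, and Section~\ref{sec:5} shows that its range of parameters is sharp.

\section{Problem Formulation}\label{sec:2}

At each time $t\in[T]$, each of $m$ nodes receives $n$ fresh i.i.d.\ copies of a centered vector $X\in\R^d$. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_K>\lambda_{K+1}$, and orthonormal eigenvectors $v_1,\dots,v_d$. Write
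\[
V_j=(v_1,\dots,v_j),\qquad P=V_KV_K^\top,\qquad \kappa=\frac{\lambda_1}{\lambda_K-\lambda_{K+1}},\qquad r=\frac{\Tr\Sigma}{\lambda_1}.
\]
Let $\mathcal O_{d\times K}$ be the set of $d\times K$ matrices with orthonormal columns, and measure errors by $\Delta(U,W)=\|UU^\top-WW^\top\|_F$. We write $\lambda_j(M)$ for the $j$th largest eigenvalue of $M$ (zero if $j$ exceeds the dimension), $\Pi_L$ for the projector onto a subspace $L$, and $\|Y\|_{\psi_i}=\sup_{p\ge1}p^{-1/i}(\E|Y|^p)^{1/p}$. The symbol $\lesssim$ hides a universal constant. In every eigendecomposition performed by an algorithm, an orthonormal basis of each eigenspace is drawn uniformly at random. Thus all steps are orthogonally equivariant, even in the presence of ties.

Within a batch, let $\hat P_\ell$ be the projector onto the top $K$ eigenvectors of the sample covariance of node $\ell$. Put
\[
\Omega^*=\E\hat P_\ell,\qquad \sigma=\big\|\|\hat P_\ell-\Omega^*\|_F\big\|_{\psi_1}.
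\]
We call the data \emph{$\eps$-accurate} if $\|\Omega^*-P\|_2\le\eps$, and always take $0<\eps\le1/4$. Following~\cite{fan}, the data have \emph{symmetric innovation} if the law of $X$ is invariant under each reflection $I-2v_jv_j^\top$.

We use three known facts.
\begin{enumerate}
\item[(F1)] If $U,U'$ hold the top $K$ eigenvectors of symmetric matrices $M,M'$, then $\Delta(U,U')\le2\sqrt2\,\|M-M'\|_F/(\lambda_K(M)-\lambda_{K+1}(M))$ \cite[Theorem~2]{yu}.
\item[(F2)] The average $\bar Y$ of $k$ i.i.d.\ centered random matrices $Y_i$ satisfies $\|\|\bar Y\|_F\|_{\psi_1}\lesssim k^{-1/2}\|\|Y_1\|_F\|_{\psi_1}$ \cite[Lemma~4]{fan}.
\item[(F3)] If $n\ge r$ and $\|u^\top X\|_{\psi_2}\le M_0(u^\top\Sigma u)^{1/2}$ for all $u$, then $\sigma\le C(M_0)\,\kappa\sqrt{Kr/n}$ \cite[Lemma~1]{fan}.
\end{enumerate}

\section{Algorithms}\label{sec:3}

Let $A=m^{-1}\sum_{\ell}\hat P_\ell$ be the average of a batch, and let $Q_j$ be the projector onto its top $j$ eigenvectors. \textsc{Odpca} summarizes the batch by $Q=Q_K$. Its output $\tilde V_K$ consists of the top $K$ eigenvectors of the average $\tilde\Sigma$ of the $T$ summaries. Let $\tilde W_K$ hold the top $K$ eigenvectors of $\E\tilde\Sigma$. Theorem~1 of~\cite{tfm} asserts that sub-Gaussian data with $n\ge r$ and $\|\Omega^*-P\|_2<1/4$ satisfy
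\begin{equation}\label{eq:claim}
\big\|\Delta(\tilde V_K,\tilde W_K)\big\|_{\psi_1}\lesssim\kappa\sqrt{\frac{Kr}{Tmn}}.
\end{equation}
The algorithm is meant to approximate the one-level estimator $U^*$, which consists of the top $K$ eigenvectors of the average of all $Tm$ local projectors.

To make use of $Z\ge0$ surplus eigenpairs, we borrow the idea of shrinkage from~\cite{fd}. \emph{Shrunken} \textsc{Odpca} replaces the summary $Q$ by
\[
G=\varphi(A)\,Q_{K+Z},\qquad \varphi(x)=(2x-1)_+ .
\]
This depends only on the top $K+Z$ eigenpairs of $A$. We define $\tilde V_K$ and $\tilde W_K$ for this algorithm in the same way.

Both algorithms are governed by the following \emph{margin}. For a symmetric matrix $M$, let
\[
\Gamma(M)=\min\{g^\top Mg-b^\top Mb:\ \|g\|_2=\|b\|_2=1,\ Pg=g,\ Pb=0\}.
\]
By the Courant--Fischer theorem, $\lambda_K(M)-\lambda_{K+1}(M)\ge\Gamma(M)$.

\begin{lem}\label{lem:margin}
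Suppose that the data are $\eps$-accurate. Let $Y$ be either of the summaries $Q$ and $G$, and assume $\Gamma(\E Y)>0$. Then the corresponding algorithm satisfies
\[
\big\|\Delta(\tilde V_K,\tilde W_K)\big\|_{\psi_1}\lesssim\frac{\sigma}{\Gamma(\E Y)\sqrt{Tm}}.
\]
Under symmetric innovation, $\col(\tilde W_K)=\col(V_K)$.
\end{lem}

\begin{proof}
We first find a deterministic $Y_0$ with $\|Y-Y_0\|_F\lesssim\|A-\Omega^*\|_F$. For $Y=Q$, take the top-$K$ projector of $\Omega^*$ and use (F1), noting that $\Gamma(\Omega^*)\ge1/2$. For $Y=G$, take $Y_0=\varphi(\Omega^*)$, which has rank $K$. Since $G$ is a best approximation of $\varphi(A)$ of rank at most $K+Z$,
\[
\|G-Y_0\|_F\le2\|\varphi(A)-\varphi(\Omega^*)\|_F\le4\|A-\Omega^*\|_F.
\]
The last step uses the identity $\|\varphi(M)-\varphi(M')\|_F^2=\sum_{i,j}(\varphi(\mu_i)-\varphi(\mu'_j))^2\langle u_i,u'_j\rangle^2$, where $(\mu_i,u_i)$ and $(\mu_j',u_j')$ are the eigenpairs of $M$ and $M'$.

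Applying (F2) over the nodes gives $\|\|Y-\E Y\|_F\|_{\psi_1}\lesssim\sigma/\sqrt m$. Applying (F2) over the batches, and then (F1), proves the bound. Under symmetric innovation, $\E Y$ commutes with every $I-2v_jv_j^\top$, so it is diagonal in the basis $(v_j)$. Its positive margin places $v_1,\dots,v_K$ first.
\end{proof}

\section{Lower Bound}\label{sec:4}

The example works as follows. Each node estimates the leading directions with squared sine slightly above $1/(m-1)$, and the errors of different nodes are nearly orthogonal. These directions therefore give eigenvalues of $A$ slightly below $1-1/m$. Each node also reports some spurious \emph{decoy} coordinates, and makes room for them by dropping a small random part of a large \emph{filler} subspace of $\col(V_K)$. The dropped parts are nearly orthogonal too, so the whole filler subspace keeps eigenvalues of about $1-1/m$ or more. Finally, there are so many decoys that some are reported by all $m$ nodes. These have eigenvalue $1$, and they push the leading directions out of the summary.

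Fix $\eps\in(0,1/4]$ and integers $m>1+1/\eps$ and $K\ge2$. Define
\begin{equation}\label{eq:s}
\gamma=\min\{1,\ \eps(m-1)-1\},\qquad
s=\left\lfloor\frac{\gamma^2(\eps/2)^m}{2\cdot10^4\,m}\,K\right\rfloor,
\qquad\text{and assume } s\ge4\log K.
\end{equation}
For fixed $\eps$ and $m$, the assumption holds for all large $K$, and $s$ is a constant fraction of $K$. Set
\[
f=K-s,\quad q=\lceil8s(2/\eps)^m\rceil,\quad \rho=\frac{1+\gamma/2}{m-1},\quad\beta=\frac{2\rho}{1-\rho},\quad \nu=K^7,\quad n=K^8,\quad h=K^{20}.
\]
Since $m\ge6$ and $s\ge1$, these choices give
\begin{equation}\label{eq:par}
K\ge\frac{10^9m}{\gamma},\qquad 8s\le q\le\frac{\gamma^2f}{1600\,m},\qquad \rho\le\eps-\frac{\gamma}{2m},\qquad\beta<\frac23 .
\end{equation}

Let $\R^d=F\oplus D\oplus H$ and $H=H_0\oplus H_1\oplus\dots\oplus H_s$ be orthogonal sums, with $\dim F=f$, $\dim D=q$, $\dim H_0=h$ and $\dim H_j=h+1$ for $j\ge1$. Then $d\le K^{21}$. Fix an orthonormal basis $e_1,\dots,e_q$ of $D$. For a tuple $v=(v_1,\dots,v_s)$ of unit vectors $v_j\in H_j$, let $\mu_v$ be the law of the following mixture, multiplied by an independent random sign.
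\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Type & Probability & Value & $u$ uniform on the unit sphere of\\
\hline
signal $j\in[s]$ & $1/K$ each & $\sqrt{2/\nu}\,v_j+\sqrt\beta\,u$ & $H_j\cap v_j^\perp$\\
filler & $1/K$ & $\sqrt{f/\nu}\,u$ & $F$\\
decoy $k\in[q]$ & $3\eps/(4n)$ each & $\sqrt2\,e_k$ & \\
padding & the rest (at least $1/2$) & $u/\sqrt2$ & $H_0$\\
\hline
\end{tabular}
\end{center}

The matrix $n\Sigma$ equals $2$ on each $v_j$, equals $1$ on $F$, and is at most $3/8$ on their orthogonal complement. Hence $v_1,\dots,v_s$ are the leading principal components, and $\col(V_K)=\col(V_s)\oplus F$. Also $\|X\|_2^2\le2$ and $1/4\le\Tr\Sigma\le2$, so
\begin{equation}\label{eq:benign}
\kappa\le4,\qquad r\le n,\qquad \|X\|_2^2\le8\Tr\Sigma .
\end{equation}

The law $\mu_v$ is invariant under signed permutations of the $e_k$, and under all orthogonal maps of any one of $F$, $H_0$, $\R v_j$ and $H_j\cap v_j^\perp$. It therefore has symmetric innovation. By equivariance, $\Omega^*$ and $\E[\tilde V_K\tilde V_K^\top]$ are \emph{block scalar}: they act as multiples of the identity on $D$ and on each of these subspaces.

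Call a batch \emph{blind} if $A$ has at least $K+s$ eigenvalues that are at least $\tau:=1-(1+\gamma/4)/m$, and all eigenvectors with such eigenvalues lie in $F\oplus D$.

\begin{lem}\label{lem:blind}
Under $\mu_v$ we have $\|\Omega^*-P\|_2<\eps$, and a batch is blind with probability at least $1-2e^{-s}$.
\end{lem}

\begin{proof}
\emph{Step 1: a regular event.} Let $S_\ell$ be $n$ times the sample covariance of node $\ell$. It is block diagonal with respect to $F,D,H_0,\dots,H_s$. Call the batch \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] At every node, the number of samples of each signal type is within $\nu/K$ of $\nu$.
\item[(R2)] At every node, $\|S_\ell|_F-I\|_2\le1/10$.
\item[(R3)] Any two distinct samples of the batch with the same signal or padding type have $|\langle u,u'\rangle|\le1/(nK)$.
\end{enumerate}
By Hoeffding's inequality, a given count violates (R1) with probability at most $2e^{-2K^4}$. An entry of $S_\ell|_F$ is a sum of $n$ independent terms of absolute value at most $K^{-6}$. It thus deviates from its mean by more than $1/(10K)$ with probability at most $2e^{-K^2/200}$. The spherical cap bound $\PP(|\langle u,u'\rangle|>x)\le2e^{-hx^2/2}$ shows that a given pair violates (R3) with probability at most $2e^{-K^2/2}$. There are at most $K^{19}$ such events, so the batch is regular with probability at least $1-e^{-K}$.

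\emph{Step 2: the signal blocks.} Assume regularity and fix $j\in[s]$. Let the columns of $U_\ell$ be the vectors $u$ of the signal-$j$ samples at node $\ell$. By (R3), $\|U_\ell^\top U_\ell-I\|_2\le1/K$, and $\|U_\ell^\top U_{\ell'}\|_2\le1/K$ for $\ell\ne\ell'$. We have $S_\ell|_{H_j}=BB^\top$, where
\[
B=\sqrt{2/\nu}\,v_j\mathbf 1^\top+\sqrt\beta\,U_\ell,\qquad B^\top B=(2/\nu)\mathbf 1\mathbf 1^\top+\beta U_\ell^\top U_\ell .
\]
By (R1) and Weyl's inequality, the top eigenvalue $\omega$ satisfies $|\omega-2-\beta|\le3/K$, and all other eigenvalues are below $0.7$.

Let $z$ be a top unit eigenvector of $B^\top B$. Then $w_{j\ell}=Bz/\sqrt\omega$ is a top unit eigenvector of $BB^\top$, and its component orthogonal to $v_j$ is $\sqrt{\beta/\omega}\,U_\ell z$. Since $\beta/(2+\beta)=\rho\le1/4$, we obtain
\begin{equation}\label{eq:w}
\big|\langle w_{j\ell},v_j\rangle^2-(1-\rho)\big|\le\frac1K,\qquad
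|\langle w_{j\ell},w_{j\ell'}\rangle|\le1-\rho+\frac2K\quad(\ell\ne\ell').
\end{equation}

\emph{Step 3: the local projectors.} Let $J_\ell\subseteq[q]$ be the set of decoys observed at node $\ell$. Let $R_\ell$ be the projector onto the bottom $|J_\ell|$ eigenvectors of $S_\ell|_F$. Conditionally on the types of all samples, the $R_\ell$ are independent, and each is uniformly distributed among the projectors of its rank in $F$.

In a regular batch, $S_\ell$ has $s$ signal eigenvalues above $1.9$, $|J_\ell|$ decoy eigenvalues of at least $2$, and $f$ filler eigenvalues in $[0.9,1.1]$. All others are below $0.7$; on $H_0$ this follows from (R3). Since $|J_\ell|\le q\le f$,
\begin{equation}\label{eq:local}
\hat P_\ell=\sum_{j=1}^sw_{j\ell}w_{j\ell}^\top+\sum_{k\in J_\ell}e_ke_k^\top+\Pi_F-R_\ell .
\end{equation}
The probability $p=\PP(k\in J_\ell)$ satisfies $\eps/2\le1-e^{-3\eps/4}\le p\le3\eps/4$. As $\Omega^*$ is block scalar, we may bound $\Omega^*-P$ one block at a time. Equations \eqref{eq:par}, \eqref{eq:w} and \eqref{eq:local} give
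\[
\|\Omega^*-P\|_2\le\max\{\rho+1/K,\ p,\ q/f\}+e^{-K}<\eps .
\]

\emph{Step 4: unanimous decoys.} The mean of $|\bigcap_\ell J_\ell|$ is $qp^m\ge8s$. Multinomial counts are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables, and it implies the usual Chernoff bounds~\cite{dr}. Hence $|\bigcap_\ell J_\ell|\ge2s$, except with probability at most $e^{-qp^m/8}\le e^{-s}$.

\emph{Step 5: the dropped subspaces.} Condition on the types. Realize $R_\ell$ as the projector onto the columns of an $f\times|J_\ell|$ standard Gaussian matrix $N_\ell$, independently over $\ell$, and put $N=(N_1,\dots,N_m)$. For $k\le f$, the singular values of an $f\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt f$, except with probability $2e^{-x^2/2}$ \cite[Theorem~II.13]{ds}. Take $x=\sqrt{mq}$ and note that $k\le mq$. By \eqref{eq:par}, the singular values of $N$, and hence of each $N_\ell$, then lie within $\gamma\sqrt f/20$ of $\sqrt f$. On this event $R_\ell\preceq N_\ell N_\ell^\top/(f(1-\gamma/20)^2)$, so
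\[
\Big\|\sum_\ell R_\ell\Big\|_2\le\Big(\frac{1+\gamma/20}{1-\gamma/20}\Big)^2\le1+\frac\gamma4 .
\]

\emph{Step 6: the batch average.} The events of Steps 1, 4 and 5 hold together, except with probability at most $e^{-K}+e^{-s}+2e^{-mq/2}\le2e^{-s}$. When they hold, \eqref{eq:local} shows that $A$ is block diagonal, that $A|_F\succeq\tau I$, and that $A|_D$ has the eigenvalue $1$ with multiplicity at least $2s$. This gives $f+2s=K+s$ eigenvalues of at least $\tau$. Moreover $A|_{H_0}=0$. For $j\ge1$, Gershgorin's theorem applied to the Gram matrix of $w_{j1},\dots,w_{jm}$ gives
\[
\|A|_{H_j}\|_2\le\frac{1+(m-1)(1-\rho+2/K)}{m}\le1-\frac{1+\gamma/2}{m}+\frac2K<\tau .
\]
Thus the batch is blind.
\end{proof}

A \emph{fusion rule with surplus $Z$} is any measurable, possibly randomized, map from the top $K+Z$ eigenvalues and eigenvectors of the $T$ batch averages to an estimate $\hat U\in\mathcal O_{d\times K}$. It may use every detail of the construction other than $v$.

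\begin{thm}\label{thm:lower}
Assume \eqref{eq:s}. Each $\mu_v$ has symmetric innovation and satisfies \eqref{eq:benign} and $\|\Omega^*-P\|_2<\eps$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] For every $v$ and $T$, the one-level estimator satisfies $\E\Delta^2(U^*,V_K)\le32K/(Tm)$.
\item[(ii)] For every $v$ and $T$, the output of \textsc{Odpca} satisfies
\[
\E\|\tilde V_K^\top V_s\|_F^2\le e^{-s/2},\qquad
\min_{W\in\mathcal O_{d\times K}}\E\Delta^2(\tilde V_K,W)\ge s .
\]
\item[(iii)] For every $T\le e^{s/2}$ and every fusion rule with surplus $Z\le s$, there is a $v$ for which
\[
\E\|\hat U^\top V_s\|_F^2\le1/K,\qquad \E\Delta^2(\hat U,V_K)\ge s .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The properties of $\mu_v$ were established above.

(i) The matrix $\Omega^*$ is block scalar with margin at least $1/2$, so its top-$K$ projector is $P$. Apply (F1), using independence and $\E\|\hat P_\ell-\Omega^*\|_F^2\le K$.

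(ii) Let $\tilde P=\tilde V_K\tilde V_K^\top$, and let $\phi$ be the fraction of batches that are not blind. Then $\Tr(\Pi_H\tilde\Sigma)\le K\phi$. Suppose that $\phi\le1/2$. The average of the blind summaries is supported on $F\oplus D$, has trace $K$, and has eigenvalues in $[0,1]$. Its eigenvalues of index $K,\dots,f+q$ therefore sum to at least $1$, and there are at most $q$ of them. It follows that $\lambda_K(\tilde\Sigma)\ge1/(2q)$. Since $\lambda_K(\tilde\Sigma)\tilde P\preceq\tilde\Sigma$, we get $\Tr(\Pi_H\tilde P)\le2qK\phi$. This inequality is trivial when $\phi>1/2$. By Lemma~\ref{lem:blind} and \eqref{eq:s},
\[
\E\Tr(\Pi_H\tilde P)\le4qKe^{-s}\le K^2e^{-s}\le e^{-s/2}.
\]
As $\col(V_s)\subset H$, the first assertion follows.

Let $a_F,a_D\in[0,1]$ be the values of the block scalar matrix $\E\tilde P$ on $F$ and $D$. The last display gives $fa_F+qa_D\ge K-1$. Hence $a_D\ge(s-1)/q$ and $a_F\ge1/2\ge(s-1)/q$. For every deterministic $W$,
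\[
\E\Delta^2(\tilde V_K,W)=2\Tr\big((\E\tilde P)(I-WW^\top)\big)\ge\frac{2(s-1)}{q}\,(f+q-K)\ge\frac74(s-1)\ge s .
\]

(iii) Generate the data and all eigendecompositions under one fixed $\mu_{v^0}$. Let $\hat U_0$ be the output of the rule. Independently, let $O$ act as a Haar orthogonal map on each of $H_1,\dots,H_s$, and as the identity elsewhere. Apply $O$ to all samples and eigenvectors. Conditionally on $O$, the result is a run under $\mu_v$ with $v_j=Ov_j^0$.

The map $O$ fixes the top $K+s$ eigenpairs of a blind batch. If all $T$ batches are blind, the rule, run with the same random seed, thus returns $\hat U=\hat U_0$. Each $v_j$ is uniform on the sphere of $H_j$ and independent of $\hat U_0$. Averaging over $O$ gives
\[
\E\|\hat U^\top V_s\|_F^2\le\sum_{j=1}^s\frac{\E\Tr(\Pi_{H_j}\hat U_0\hat U_0^\top)}{h+1}+2sTe^{-s}
\le\frac K{h+1}+\frac{2s}{K^2}\le\frac1K .
\]
Some fixed $v$ satisfies the same bound. Finally, $\Delta^2(\hat U,V_K)\ge2(s-\|\hat U^\top V_s\|_F^2)$.
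\end{proof}

Take $\eps=1/4$, $m=6$ and any sufficiently large $K$. All stated hypotheses of \eqref{eq:claim} hold. By part (ii), its left side is at least $\sqrt s/2$ for every $T$, however $\tilde W_K$ is chosen. Hence \eqref{eq:claim} fails even if its constant is allowed to depend on the distribution.

The experiments in~\cite{tfm} let the \emph{nodes} send $K+Z$ eigenvectors. For $0\le Z\le s$, part (iii) holds for that variant as well. Indeed, on the event of Step 6 we have $|J_\ell|\ge2s$, so the only change in \eqref{eq:local} is that $R_\ell$ becomes a smaller projector, and the batch is still blind.

\section{Sharpness of the Lower Bound}\label{sec:5}

We now return to arbitrary data distributions. Since $0\preceq A\preceq I$, a comparison of eigenvalues gives
\begin{equation}\label{eq:order}
\lambda_j(A)\,Q_j\preceq A,\qquad (1-\lambda_{j+1}(A))(I-Q_j)\preceq I-A .
\end{equation}
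Truncation can therefore amplify errors substantially only if the spectrum is cut near $0$ or $1$. The next lemma controls the location of the cut. Its second part is the matrix Chernoff argument in the intrinsic-dimension form of Minsker and Tropp; see~\cite[Chapter~7]{tropp}.

\begin{lem}\label{lem:cut}
We always have $\lambda_K(A)\ge1/m$ and $\lambda_{K+1}(A)\le1-1/m$. If the data are $\eps$-accurate, $a\in(0,1)$ and $2\eps^a\le1$, then
\[
\PP\big(\lambda_{K+Z+1}(A)\ge a\big)\le\frac{K}{Z+1}(2\eps^a)^m,\qquad
\PP\big(\lambda_K(A)\le1-a\big)\le K(2\eps^a)^m .
\]
\end{lem}

\begin{proof}
The first claim follows from $A\succeq\hat P_1/m$ and $I-A\succeq(I-\hat P_1)/m$.

Let $Y_\ell$ be either $(I-P)\hat P_\ell(I-P)$ or $P(I-\hat P_\ell)P$, and let $\bar Y$ be the average over $\ell$. By interlacing, $\lambda_{K+Z+1}(A)\le\lambda_{Z+1}(\bar Y)$ in the first case, and $1-\lambda_K(A)\le\lambda_1(\bar Y)$ in the second. In both cases $0\preceq Y_\ell\preceq I$, $\|\E Y_\ell\|_2\le\eps$, and $\Tr\E Y_\ell=K-\Tr(P\Omega^*)\le K\eps$.

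Put $\theta=\log(1/\eps)$, so that $\E e^{\theta Y_1}\preceq I+\E Y_1/\eps$ by convexity. Subadditivity of matrix cumulant generating functions \cite[Lemma~3.5.1]{tropp} gives $\E\Tr e^{\theta m\bar Y}\le\Tr[(\E e^{\theta Y_1})^m]$. Since $(1+x)^m-1\le(2^m-1)x$ on $[0,1]$, we obtain $\E\Tr(e^{\theta m\bar Y}-I)\le K(2^m-1)$. By Markov's inequality, for every $k\ge1$,
\[
\PP\big(\lambda_k(\bar Y)\ge a\big)\le\frac Kk\cdot\frac{2^m-1}{\eps^{-am}-1}\le\frac Kk(2\eps^a)^m .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:sharp}
For every $\eta\in(0,1)$ there are $\eps_0,C>0$ such that the following holds for all $\eps\le\eps_0$, $K\ge1$ and $Z\ge0$. Put
\[
m_-=\frac1\eps,\qquad m_+=\frac{\log(K/(Z+1))}{\log(1/\eps)} .
\]
\begin{enumerate}
\item[(a)] If $(1+\eta)m_-\le m\le(1-\eta)m_+$, then Theorem~\ref{thm:lower} applies, with $s\ge\max\{Z,K^{\eta/2}\}$.
\item[(b)] If $m\le(1-\eta)m_-$ or $m\ge(1+\eta)m_+$, then for all $\eps$-accurate data and all $T$, shrunken \textsc{Odpca} satisfies
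\begin{equation}\label{eq:rate}
\big\|\Delta(\tilde V_K,\tilde W_K)\big\|_{\psi_1}\le\frac{C\sigma}{\sqrt{Tm}} .
\end{equation}
When $Z=0$, so does \textsc{Odpca} itself.
\end{enumerate}
Moreover, if $Z\ge K$, shrunken \textsc{Odpca} satisfies \eqref{eq:rate} with a universal constant, for every $m$ and all $1/4$-accurate data.
\end{thm}

\begin{proof}
Throughout (a) and (b), $\eps_0$ is taken sufficiently small in terms of $\eta$.

\emph{Part (a).} Let $L=K/(Z+1)$. The assumptions imply $K\ge L\ge1/\eps$, $\gamma\ge\eta/2$, and
\[
m(2/\eps)^m\le(4/\eps)^m\le L^{(1-\eta)\log(4/\eps)/\log(1/\eps)}\le L^{1-2\eta/3}.
\]
The definition of $s$ then gives $s\ge(Z+1)L^{\eta/2}\ge K^{\eta/2}\ge4\log K$.

For the remaining claims, Lemma~\ref{lem:margin} reduces the task to bounding the margin from below. Fix unit vectors with $Pg=g$ and $Pb=0$, and let
\[
x=g^\top(I-A)g,\qquad y=b^\top Ab,\qquad\text{so that}\quad \E x,\ \E y\le\eps .
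\]
Comparing eigenvalues gives $G\preceq A$ and $I-G\preceq2(I-A)+(I-Q_{K+Z})$. Hence
\begin{equation}\label{eq:G}
\E[g^\top Gg-b^\top Gb]\ge1-3\eps-\E[g^\top(I-Q_{K+Z})g].
\end{equation}

\emph{Part (b), large $m$.} Here $K/(Z+1)\le\eps^{-(1-\eta/2)m}$. Lemma~\ref{lem:cut} with $a=1-\eta/4$ gives
\[
\PP\big(\lambda_{K+Z+1}(A)\ge1-\eta/4\big)\le(2\eps^{\eta/4})^m\le2\eps^{\eta/4}.
\]
By \eqref{eq:order}, $\E[g^\top(I-Q_{K+Z})g]\le4\eps/\eta+2\eps^{\eta/4}$, so \eqref{eq:G} yields $\Gamma(\E G)\ge1/2$. When $Z=0$, the other tail bound in Lemma~\ref{lem:cut} similarly gives $\E[b^\top Qb]\le4\eps/\eta+2\eps^{\eta/4}$. Thus $\Gamma(\E Q)\ge1/2$ as well.

\emph{Part (b), small $m$.} By Lemma~\ref{lem:cut} and \eqref{eq:order},
\[
g^\top(I-Q_{K+Z})g\le g^\top(I-Q)g\le\min\{1,mx\},\qquad b^\top Qb\le\min\{1,my\}.
\]
Since $m\eps\le1-\eta$, \eqref{eq:G} gives $\Gamma(\E G)\ge\eta-3\eps\ge\eta/2$.

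For $Q$, adding these two bounds would lose a factor of two in the threshold. We use instead that the cut cannot be near both $0$ and $1$. If $\lambda_K(A)\ge1/2$, then $b^\top Qb\le2y$ by \eqref{eq:order}. Otherwise $\lambda_{K+1}(A)<1/2$, and $g^\top(I-Q)g\le2x$. In either case,
\begin{equation}\label{eq:two}
g^\top Qg-b^\top Qb\ge\big(1-\max\{mx,my\}\big)_+-2(x+y).
\end{equation}
Write $mx=\sum_\ell x_\ell$ and $my=\sum_\ell y_\ell$, where $x_\ell=g^\top(I-\hat P_\ell)g$ and $y_\ell=b^\top\hat P_\ell b$. The pairs $(x_\ell,y_\ell)$ are i.i.d., and their coordinates are nonnegative with means at most $\eps$.

Let $\zeta=\eta^2/64$, and let $\mathcal E$ be the event that $x_\ell,y_\ell\le\zeta$ for all $\ell$. We may assume $2\eps/\zeta\le\eta/4$. Markov's inequality gives $\PP(\mathcal E)\ge(1-2\eps/\zeta)^m\ge e^{-4/\zeta}$. Conditionally on $\mathcal E$, the pairs remain independent. Each of $mx$ and $my$ then has mean at most $(1-\eta)/(1-\eta/4)\le1-3\eta/4$ and variance at most $\zeta$. By Chebyshev's inequality, both are at most $1-\eta/2$ with conditional probability at least $1/2$. Taking expectations in \eqref{eq:two} gives
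\[
\Gamma(\E Q)\ge\frac\eta4e^{-4/\zeta}-4\eps\ge\frac\eta8e^{-4/\zeta}.
\]

\emph{The case $Z\ge K$.} Since $\Tr A=K$, we have $\lambda_{2K+1}(A)<1/2$, and so $G=\varphi(A)$. Then $2A-I\preceq G\preceq A$, which gives $\Gamma(\E G)\ge1-3\eps\ge1/4$ for all $\eps\le1/4$.
\end{proof}

Under the assumptions of (F3), the right side of \eqref{eq:rate} has the order $\kappa\sqrt{Kr/(Tmn)}$ claimed in \eqref{eq:claim}. Under symmetric innovation, it bounds the total error $\Delta(\tilde V_K,V_K)$, by Lemma~\ref{lem:margin}. For fixed $\eps$ and $m>1+1/\eps$, the two theorems show that a surplus $Z$ of order $K$ is necessary and sufficient to recover the eigenspace of such data from polynomially many batches. They also identify the accuracy that \textsc{Odpca} requires.

\begin{cor}
Let $\eps^*(m,K)$ be the supremum of those $\eps\le1/4$ for which \textsc{Odpca} is consistent as $T\to\infty$, for all $d$, all $n\ge r$, and all bounded $\eps$-accurate data with symmetric innovation. Then
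\[
\inf_K\eps^*(m,K)=\frac{1+o(1)}{m}\quad(m\to\infty),\qquad
\inf_m\eps^*(m,K)=(1+o(1))\frac{\log\log K}{\log K}\quad(K\to\infty).
\]
\end{cor}

\begin{proof}
Fix $\xi\in(0,1)$, and apply Theorem~\ref{thm:sharp} with $Z=0$ and $\eta=\xi/4$. For large $m$, part (b) covers $\eps=(1-\xi)/m$ for every $K$, and part (a) covers $\eps=(1+\xi)/m$ once $K$ is large. This proves the first claim.

If $\eps=(1\pm\xi)\log\log K/\log K$, then $m_-\to\infty$ and $m_+/m_-\to1\pm\xi$. With the minus sign, every $m$ eventually falls under (b), since $(1+\eta)(1-\xi)<1-\eta$. With the plus sign, the interval in (a) eventually contains an integer, since $(1-\eta)(1+\xi)>1+\eta$.
\end{proof}

We have not optimized the constants in \eqref{eq:s}, and the example needs a very large $K$. By the corollary, $K\ge\eps^{-(1-o(1))/\eps}$ is unavoidable as $\eps\to0$. In the example $\|X\|_2^2/\Tr\Sigma$ is bounded by a universal constant, while the directional constant $M_0$ of (F3) is finite but grows with $K$. We do not determine the threshold when $M_0$ is held fixed as $K\to\infty$.

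\begin{thebibliography}{99}
\bibitem{fan} J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, ``Distributed estimation of principal eigenspaces,'' \emph{Ann. Statist.}, vol.~47, 2019. arXiv:1702.06488.
\bibitem{tfm} D.~A. Tarzanagh, M.~K.~S. Faradonbeh, and G.~Michailidis, ``Online distributed estimation of principal eigenspaces,'' arXiv:1905.07389, 2019.
\bibitem{garber} D.~Garber, O.~Shamir, and N.~Srebro, ``Communication-efficient algorithms for distributed stochastic principal component analysis,'' in \emph{ICML}, 2017. arXiv:1702.08169.
\bibitem{chen} X.~Chen, J.~D. Lee, H.~Li, and Y.~Yang, ``Distributed estimation for principal component analysis: an enlarged eigenspace analysis,'' arXiv:2004.02336, 2020.
\bibitem{li} Z.~Li, X.~Zhang, and W.~Zhou, ``Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus,'' arXiv:2503.03123, 2025.
\bibitem{debias} W.~Li, Z.~Li, S.~Wang, Y.~Yin, and J.~Zhu, ``Debiased distributed PCA under high dimensional spiked model,'' arXiv:2505.22015, 2025.
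\bibitem{price} E.~Price and Z.~Xun, ``Spectral guarantees for adversarial streaming PCA,'' arXiv:2408.10332, 2024.
\bibitem{desai} A.~Desai, M.~Ghashami, and J.~M. Phillips, ``Improved practical matrix sketching with guarantees,'' arXiv:1501.06561, 2015.
\bibitem{fd} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff, ``Frequent Directions: simple and deterministic matrix sketching,'' \emph{SIAM J. Comput.}, vol.~45, 2016. arXiv:1501.01711.
\bibitem{yu} Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, 2015.
\bibitem{dr} D.~Dubhashi and D.~Ranjan, ``Balls and bins: a study in negative dependence,'' \emph{Random Structures Algorithms}, vol.~13, 1998.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
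\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\end{thebibliography}

\end{document}
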